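\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\dep}{\not\!\perp\!\!\!\perp}
\newcommand{\bN}{\mathbf N}\newcommand{\bO}{\mathbf O}\newcommand{\bL}{\mathbf L}
\newcommand{\bV}{\mathbf V}\newcommand{\bW}{\mathbf W}\newcommand{\bS}{\mathbf S}
\newcommand{\bK}{\mathbf K}\newcommand{\bD}{\mathbf D}\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bZ}{\mathbf Z}\newcommand{\bH}{\mathbf H}
\newcommand{\bR}{\mathbf R}\newcommand{\bF}{\mathbf F}\newcommand{\bC}{\mathbf C}
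\newcommand{\TO}{\mathbf{T_O}}\newcommand{\cA}{\mathcal A}\newcommand{\cM}{\mathcal M}

\title{\textbf{Exact Identifiability of Unknown Intervention Targets in Structural Causal Models with Latent Confounders}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how precisely unknown intervention targets can be located in a structural causal model with latent confounders, once the exogenous noises that change across environments have been recovered. The LIT algorithm of Yang, Salehkaleybar and Kiyavash returns a superset of the observed targets. We determine the smallest superset that can be guaranteed. It is defined by three conditions on conditional independence tests, and latent confounders may themselves be targets. In linear models, and in nonlinear models with conditional densities, every variable in this set is a target of some model that has exactly the same distribution in every environment. The set is always contained in the output of LIT. With $n$ observed variables, it can have one element where LIT returns $n-1$. When all $t$ targets are observed, we describe the set by a simple graphical criterion and determine the cost of learning it. If each target lies in a confounded component of at most $c$ variables, then $\Theta(tn^{c-1})$ tests are necessary and sufficient, for every fixed $c\ge3$ and $t\le n/4$.
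\end{abstract}

\section{Introduction}
In a structural causal model (SCM), each variable is computed from its direct causes and an exogenous noise. When a system is observed in several environments, the distributions of some of these noises may change. The variables they belong to are the intervention targets, and these are often unknown. A drug may act on proteins it was not designed for \citep{sachs}, and a fault in a cloud system may start at any of its services \citep{ikram}. A change spreads to the descendants of its target, so the task is to tell where it entered the system.

\citet{yang} divide this task into two phases. A recovery phase estimates the changing noises, and a matching phase assigns them to observed variables by conditional independence (CI) tests. Their Locating Intervention Target (LIT) algorithm is exact when there are no latent confounders (their Theorem 1). With latent confounders it returns a superset of the observed targets, which they characterize through an auxiliary graph (their Theorem 2). This superset improves on those of \citet{jaber} and \citet{varici}. Their Figure 2 draws the theoretical limit of the problem as a still smaller set, which is left undetermined.

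In this paper we determine that limit, under the same faithfulness assumption. Let $n$ be the number of observed variables and $t$ the number of changing noises. Our contributions are as follows.
\begin{itemize}
\item We give three matching conditions that are sound and complete, even when latent confounders change across environments (Theorem \ref{thm:main}). For linear models and models with conditional densities, completeness holds against every method that sees the joint distribution of the observed variables and the noises. The resulting set is contained in the output of LIT and can be smaller by a factor of $n-1$.
\item We characterize the set graphically (Theorem \ref{thm:graph}). The noise of an observed target can be reassigned exactly to the \emph{twins} of that target, which are defined through inducing paths.
\item When all targets are observed and lie in confounded components of size at most $c$, we learn the set with $O(tn^{c-1})$ tests for fixed $c\ge3$, with no bound on the degrees (Theorem \ref{thm:upper}). We prove a matching lower bound (Theorem \ref{thm:lower}). For unconfounded targets, $2nt$ tests suffice, compared with the bound $O(n^2t)$ stated for LIT under causal sufficiency.
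\end{itemize}

\section{Preliminaries}
This section fixes the notation and the model. In a directed acyclic graph (DAG), $Pa$, $Ch$ and $An$ denote parents, children and ancestors. Every vertex counts as an ancestor and a descendant of itself. Arguments are merged, so $An(Y,\bW)=An(\{Y\}\cup\bW)$.

\textbf{Structural Causal Models.} A model $\cM$ has an augmented DAG $G$ on $\bN\cup\bO\cup\bL$. Here $\bO$ holds the $n$ observed variables, $\bL$ the latent variables, and $\bN$ the $t$ changing noises, which have no parents. The word \emph{noise} always refers to a member of $\bN$. Each $v\in\bO\cup\bL$ is real-valued and given by $v=f_v(Pa(v),E_v)$, where $f_v$ is a Borel function and the disturbance $E_v$ may be constant. In each environment, the noises and disturbances are jointly independent.

\textbf{Soft Interventions.} Only the distributions of the noises vary across environments. A noise is \emph{private} to $X\in\bO$ if $X$ is its only child. In that case $X$ is an observed target, and $\TO$ denotes the set of observed targets. The other noises represent latent targets and may have arbitrary children. We say that $\cM$ has \emph{no latent targets} if its noises are private to distinct variables. This covers the augmented graphs of \citet{yang}, in which a changing latent confounder is replaced by its noise. In their notation, a nonconstant disturbance of a target is one more latent parent.

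\textbf{Blocks and Scopes.} The vertices in $\bV=\bN\cup\bO$ are \emph{visible}. An \emph{ancestral set} is a set $\cA=An(\bS)$ with $\bS\subseteq\bV$. Keep only those edges within $\cA$ whose tail is latent, and ignore their directions. The connected components are the \emph{blocks} of $\cA$. The observed members of a block form a confounded component, also called a c-component or district \citep{tian,richardson}. The \emph{scope} of a block consists of its visible members and the visible parents of its members. A \emph{chain} in $\cA$ is a sequence of visible vertices in which consecutive vertices lie in a common scope.

\section{Methodology}
\subsection{Problem definition}
As in the matching phase of \citet{yang}, we assume that the noises have been recovered up to relabeling and invertible transformations. These do not affect conditional independence, so we identify each recovered noise with the true one. The input is the distribution of $\bV$ in every environment, and the goal is to learn $\TO$.

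A \emph{T-test} is a triple $(N',Y\mid\bW)$ with $N'\in\bN$, $Y\in\bO$ and $\bW\subseteq\bV\setminus\{N',Y\}$. We write $N'\indep Y\mid\bW$ if this independence holds in every environment. The following assumption of \citet{yang} is in force throughout.

\begin{assumption}[T-faithfulness]\label{as:faith}
For every T-test, $N'\indep Y\mid\bW$ if and only if $\bW$ d-separates $N'$ and $Y$ in $G$.
\end{assumption}

Two T-faithful models on the same visible variables are \emph{test-equivalent} if they agree on all T-tests. They are \emph{indistinguishable} if they give $\bV$ the same distribution in every environment.

Let $\bD(N)=\{Y\in\bO:N\dep Y\}$. This is the set of observed descendants of the noise $N$. Following \citet{yang}, the \emph{indicator set} of $Y\in\bO$ is $\{N\in\bN:Y\in\bD(N)\}$.

\subsection{Matching Phase}
We first give the matching conditions and show that they are complete. We then express them graphically, and finally count the tests needed to check them. Proofs are in Appendix \ref{app:proofs}.

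\subsubsection{A complete set of conditions}
\begin{proposition}\label{prop:sound}
If the noise $N$ is private to $A\in\bO$, then the following statements hold.
\begin{enumerate}[(I)]
\item $N\dep A\mid\bW$ for every $\bW\subseteq\bV\setminus\{N,A\}$.
\item For every T-test $(N',Y\mid\bW)$ such that $\bW\cup\{Y\}$ meets $\bD(N)$ and does not contain $A$,
\[N'\indep Y\mid\bW\quad\Longrightarrow\quad N'\indep Y\mid\bW\cup\{A\}.\]
Here $N'=N$ is allowed.
\item For every T-test $(N',Y\mid\bW)$ with $N\in\bW$,
\[N'\indep Y\mid\bW\quad\Longrightarrow\quad N'\indep Y\mid\bW\setminus\{N\}.\]
\end{enumerate}
\end{proposition}

Condition (I) says that a noise cannot be separated from its target. Condition (II) holds because the target is an ancestor of everything its noise affects, and conditioning on an ancestor of the variables in a test opens no path. Condition (III) holds because a noise with one child blocks no path.

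Let $\bK(N)$ be the set of $A\in\bO$ for which (I)--(III) hold, and put
\[\bK^*=\bigcup_{N\in\bN}\bK(N).\]
Divide $\bK^*$ into \emph{groups} of variables with equal indicator sets. A \emph{transversal} is a set made of one variable from each group. These objects depend only on the answers to the T-tests. To show that the rest of the distribution cannot exclude any further variable, we use one more assumption. Say that $v$ \emph{has densities} if $f_v(pa,E_v)$ has a Lebesgue density for every value $pa$ of its parents.

\begin{assumption}\label{as:reg}
Either (a) all functions $f_v$ are linear, or (b) every variable in $\bO\setminus\TO$ has densities.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $\cM$ be T-faithful, with arbitrary latent variables and latent targets.
\begin{enumerate}[(a)]
\item $\TO\subseteq\bK^*$, and each group contains at most one target.
\item Under Assumption \ref{as:reg}, every transversal is the set of observed targets of a model $\cM'$ that is indistinguishable from $\cM$. If $\cM$ is linear, so is $\cM'$. If $\cM$ has no latent targets, neither has $\cM'$.
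\item Without Assumption \ref{as:reg}, part (b) holds with ``test-equivalent'' in place of ``indistinguishable''.
\end{enumerate}
\end{theorem}

Thus $\bK^*$ is exactly the set of variables that may be targets. A method based on T-tests that never misses a target must return a superset of $\bK^*$. Under Assumption \ref{as:reg}, so must any method based on the distributions.

The proof of (b) reroutes $N$ so that it enters the system only at a chosen $A\in\bK(N)$. The former children of $N$ reconstruct its value from $A$ with the help of new latent variables. For instance, the equations $X=N+H$ and $A=X+H+E$ can be rewritten as $A=N+2H+E$ and $X=A-H-E$. Rerouting adds edges, and the main step is to show that under (I)--(III) they destroy no d-separation that a T-test can see.

\begin{remark}\label{rem:lit}
LIT uses only T-tests, and its output always contains $\TO$ \citep[Proposition 3 and Theorem 2]{yang}. By Theorem \ref{thm:main}(c), its output therefore contains $\bK^*$. The next two examples show that the inclusion can be strict.
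\end{remark}

\begin{example}
Let $N$ be private to $X$. For $j=1,\dots,n-2$, add the edges $X\to A_j\leftarrow Z$ and $X\leftarrow H_j\to A_j$, with $Z$ observed and $H_j$ latent. Each $A_j$ has the same indicator set as $X$ and cannot be separated from $N$. So LIT returns the $n-1$ variables $X,A_1,\dots,A_{n-2}$. However, $N\indep Z\mid X$ and $N\dep Z\mid\{X,A_j\}$. Condition (II) excludes every $A_j$, and $\bK^*=\{X\}$.
\end{example}

\begin{example}
Consider $A\leftarrow N\to B\leftarrow N'$, where $N$ represents a changing latent confounder. LIT returns $\{A,B\}$, and the pair $(N,A)$ satisfies (I) and (II). However, $N'\indep A\mid\{B,N\}$ and $N'\dep A\mid B$. Condition (III) fails for $N$, and $\bK^*=\{B\}$.
\end{example}

\subsubsection{Graphical characterization}
\begin{definition}
Fix a noise $N$. For an ancestral set $\cA$, let $\Delta(\cA)$ be the union of the blocks of $\cA$ that contain a child of $N$, and let $\partial(\cA)$ be the union of their scopes. We abbreviate $\Delta(An(\bS))$ and $\partial(An(\bS))$ to $\Delta(\bS)$ and $\partial(\bS)$. A \emph{first descendant} of $N$ is a member of $\bD(N)$ with no other ancestor in $\bD(N)$.
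\end{definition}

A visible vertex other than $N$ is in $\partial(\cA)$ exactly when it shares a scope of $\cA$ with $N$.

\begin{definition}[Twins]
For $X\in\bO$, let $In(X)$ be the set of $Y\in\bV$ that lie in the scope of the block of $X$ in $An(X,Y)$. Observed variables $X$ and $A$ are \emph{twins} if $In(X)=In(A)$. In particular, $X$ is its own twin.
\end{definition}

In the terminology of \citet{verma}, $In(X)$ consists of $X$ and the visible vertices joined to $X$ by an inducing path relative to $\bL$ that has an arrowhead at $X$.

\begin{theorem}\label{thm:graph}
Let $\cM$ be T-faithful.
\begin{enumerate}[(a)]
\item $A\in\bK(N)$ if and only if the following conditions hold in $G$:
\begin{enumerate}[label=(G\arabic*)]
\item $A\in\Delta(A)$;
\item for every first descendant $B$ of $N$ and every $Y\in\bV$, if $Y\in\partial(Y,B,A)$ then $Y\in\partial(Y,B)$;
\item condition (III) holds with d-separation in place of independence.
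\end{enumerate}
\item If $N$ is private to $X$, then $\bK(N)$ is the set of twins of $X$.
\item If $\cM$ has no latent targets, the groups are the twin classes of the $t$ targets. The transversals are then exactly the target sets of the test-equivalent models with no latent targets.
\end{enumerate}
\end{theorem}

Conditions (G1) and (G2) and the twin relation can be checked in polynomial time, since they only involve connected components. Condition (G3) does not involve $A$ and is automatic for a private noise. If it is known that there are no latent targets and Assumption \ref{as:reg} holds, then a target is identifiable if and only if it has no twin other than itself.

\subsubsection{Number of tests when all targets are observed}
We now assume that there are no latent targets, as do \citet{jaber} and \citet{varici}. We are given a bound $c$ such that each target lies in a block of $An(\bO)$ with at most $c$ observed members. The rest of the graph is unrestricted.

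For a noise $N$ and $\bR\subseteq\bO$, the Markov blanket
\[Mb(\bR)=\{Y\in\bR:N\dep Y\mid\bR\setminus\{Y\}\}\]
costs at most $n$ tests. A \emph{deletion} of $Z\in\bW$ replaces $\bW$ by $Mb(\bW\setminus\{Z\})$. Every sequence of deletions starts from $Mb(\bO)$. The algorithm first reduces the candidates to at most $c$ variables, and then decides which of them are twins of the target.

\begin{algo}[run for each noise $N$]\label{alg}\leavevmode
\begin{enumerate}[1.]
\item Compute $\bD=\bD(N)$. If $c=1$, return $\bD\cap Mb(\bO)$.
\item Let $\mathcal W_1$ consist of the sets reached by at most $c-2$ deletions and the sets $(\bO\setminus\bD)\cup\{B\}$ with $B\in\bD$.
\item Let $\bK$ be the set of $A\in\bD$ such that $N\dep A\mid\bW$ for all $\bW\in\mathcal W_1$ with $A\notin\bW$. If $|\bK|=1$, return $\bK$.
\item Let $\mathcal W_2$ consist of the sets that meet $\bD$ and are reached by at most $c-1$ deletions, at most $c-2$ of which delete a variable outside $\bK$.
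\item Mark $A\in\bK$ if some $\bW\in\mathcal W_2$ with $A\notin\bW$ satisfies one of the following:
\begin{enumerate}[(a)]
\item $N\indep A\mid\bW$;
\item $N\indep Y\mid\bW$ and $N\dep Y\mid\bW\cup\{A\}$ for some $Y\in\bO\setminus(\bW\cup\{A\})$;
\item $N'\indep B\mid\bW\setminus\{B\}$ and $N'\dep B\mid(\bW\setminus\{B\})\cup\{A\}$ for some $N'\in\bN$ and $B\in\bW\cap\bK$.
\end{enumerate}
\item Return the unmarked members of $\bK$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:upper}
Algorithm \ref{alg} returns $\bK(N)$. Over all noises, it performs at most $2nt$ tests if $c=1$, $O(tn^2)$ tests if $c=2$, and $O(c^4tn^{c-1})$ tests if $c\ge3$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $c\ge3$ and $m=n-2t\ge2$. Consider an adaptive randomized algorithm that accesses the model only through CI tests between sets of visible variables. Suppose it returns $\bK^*$ with probability at least $2/3$ on every fully faithful model with no latent targets and bound $c$. Then on some such model its expected number of tests is at least
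\[\frac{tm}{3}\sum_{f=1}^{c-2}\binom{m-1}{f}.\]
\end{theorem}

For fixed $c\ge3$ and $t\le n/4$, the optimal number of tests is therefore $\Theta(tn^{c-1})$. For one target and unrestricted confounding, the lower bound is $(n-2)(2^{n-3}-1)/3$. There are only $n2^{n-1}$ T-tests in that case, so the optimum is $\Theta(n2^n)$.

\begin{remark}\label{rem:cost}
Settling for the output of LIT does not avoid the exponential cost of unrestricted confounding. Even with one target, a deterministic algorithm needs $2^{n-2}$ T-tests in the worst case to reproduce that output (Appendix \ref{app:cost}). The quadratic test count of \citet{yang} concerns the causally sufficient case.
\end{remark}

\section{Comparison with previous work}
Under causal sufficiency, \citet{squires} learn unknown targets together with an equivalence class of graphs. With latent confounders that do not change, \citet{mooij} and \citet{jaber} add vertices that represent the environments, and \citet{varici} give a scalable method for linear models. The last two works identify the targets up to the neighbors of the added vertices in a maximal ancestral graph. None of these methods uses recovered noises.

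The closest work is \citet{yang}. The two-phase formulation, the augmented graph, T-faithfulness and the indicator sets are theirs. Their conditions compare indicator sets and search for sets that separate a noise from a candidate. Their Theorem 2 describes what these conditions return, whereas Theorem \ref{thm:main} describes what can be identified. More recent work treats local structure learning under unknown hard interventions \citep{liu} and root cause analysis with latent confounders \citep{caetano,rahman}. We are not aware of an earlier completeness theorem or test lower bound for the matching problem. Lower bounds on the number of CI tests are known for learning the whole graph \citep{mones}. Our lower bound uses the standard adversary method of hiding a rare independence.

Several of our tools are known. Condition (II) applies the principle that a variable whose addition destroys an independence is not an ancestor of the variables involved \citep{claassen}. Condition (III) is a version, restricted to T-tests, of the removability of \citet{akbari}, who also update Markov blankets after removing variables. The description of Markov blankets by districts goes back to \citet{tian} and \citet{richardson}, and our case $c=1$ is a direct application of it. Exchanging exogenous terms is a known source of non-identifiability in linear models \citep{saleh}. The idea that a continuous variable can carry the value of its instrument underlies the conjecture of \citet{pearl} proved by \citet{gunsilius}. We give a direct construction of such an encoding, based on the Poisson functional representation of \citet{li}.

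\section{Conclusions}
We determined which observed variables can be intervention targets, given the recovered noises. Three conditions on CI tests describe this set exactly. When all targets are observed, it is a union of twin classes, and we found the optimal order of the number of tests for every fixed $c\ge3$.

The results assume exact tests and do not improve the recovery phase. The alternative models in Theorem \ref{thm:main} are T-faithful, but they may have additional latent variables, nongeneric coefficients or, in the nonlinear case, discontinuous mechanisms. Assumptions that exclude such models may identify more. Two questions remain open for latent targets: whether (G3) can be decided in polynomial time, and which structural restrictions allow polynomially many tests.

\appendix
\section{Further discussion on blocks and chains}
Three facts follow directly from the definitions.
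\begin{enumerate}[label=(F\arabic*)]
\item If $\cA\subseteq\cA'$, every block of $\cA$ lies in a block of $\cA'$. Hence $\Delta$ and $\partial$ are monotone.
\item A visible vertex with no child in $\cA$ lies only in the scope of its own block.
\item Every latent vertex of $\cA$ has a directed path with latent interior to an observed vertex of $\cA$. This path lies in one block.
\end{enumerate}

\begin{lemma}\label{lem:chain}
Distinct visible vertices $Y,Y'$ are d-connected given $\bW\subseteq\bV\setminus\{Y,Y'\}$ if and only if $An(Y,Y',\bW)$ has a chain from $Y$ to $Y'$ that avoids $\bW$. A shortest such chain has no private noise in its interior. Adding a private noise other than $Y,Y'$ to $\bW$ does not affect d-connection.
\end{lemma}
\begin{proof}
Let $\cA=An(Y,Y',\bW)$. The moral graph of $\cA$ is the union of the cliques on the families $\{v\}\cup Pa(v)$, $v\in\cA$. By \citet{lauritzen}, $Y$ and $Y'$ are d-connected given $\bW$ if and only if this graph has a path between them that avoids $\bW$.

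If the families of $u$ and $v$ share a latent vertex, then $u$ and $v$ are in the same block. Conversely, the families of the two ends of an edge with a latent tail share that tail. So two visible vertices are joined by a moral path with latent interior exactly when they lie in a common scope. Cutting paths at their visible vertices gives the first claim.

A noise is a block by itself. A private noise thus lies in at most one scope with more than one element, and it can be dropped from the interior of any chain. Finally, adding a noise to $\bW$ either leaves $\cA$ unchanged or adds an isolated vertex to it. This gives the other two claims.
\end{proof}

We also use the fact that every DAG admits a faithful linear Gaussian distribution \citep{spirtes}. Use it in one environment and rescale the noises in the others. This gives a T-faithful linear model with any prescribed augmented graph.

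\section{Proofs}\label{app:proofs}
\subsection{Proof of Proposition \ref{prop:sound}}
Condition (I) follows from the edge $N\to A$. For (II), every member of $\bD(N)$ is a descendant of $A$, so $An(N',Y,\bW,A)=An(N',Y,\bW)$. A chain in this set that avoids $\bW\cup\{A\}$ also avoids $\bW$, and Lemma \ref{lem:chain} applies. Condition (III) is the last claim of Lemma \ref{lem:chain}. \qed

\subsection{Proof of Theorem \ref{thm:main}}
Fix a noise $N$ and an observed variable $A$. If $B$ is a first descendant of $N$, then every directed path from $N$ to $B$ has latent interior. All its vertices other than $N$ therefore lie in $\Delta(B)$.

\subsubsection{From the tests to the graph}
\begin{lemma}\label{lem:rules}
If $A\in\bK(N)$, then (G1)--(G3) hold.
\end{lemma}
\begin{proof}
Condition (G3) follows from (III) and T-faithfulness.

Apply (I) with $\bW=(\bV\cap An(A))\setminus\{N,A\}$. By Lemma \ref{lem:chain}, $N$ and $A$ share a scope of $An(N,A)$. By (F2) it is the scope of the block of $A$. So this block contains a child of $N$, which is (G1).

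Suppose (G2) fails for $B$ and $Y$. Put $\cA=An(Y,B)$, so that $Y\in\partial(Y,B,A)\setminus\partial(\cA)$. Then $A\notin\cA$. Also $Y\notin\{N,B\}$, since both lie in $\partial(B)$.

If $Y$ is observed, let $\bW=(\bV\cap\cA)\setminus\{N,Y\}$, which contains $B$. By Lemma \ref{lem:chain}, $N\indep Y\mid\bW$ and $N\dep Y\mid\bW\cup\{A\}$. This contradicts (II).

If $Y$ is a noise, let $\bW=(\bV\cap\cA)\setminus\{N,Y,B\}$. By (F2), the only scope of $\cA$ containing $B$ is a subset of $\partial(\cA)$. So $Y$ shares a scope of $\cA$ with neither $B$ nor $N$, and $Y\indep B\mid\bW$. But $(Y,N,B)$ is a chain in $An(Y,B,A)$, so $Y\dep B\mid\bW\cup\{A\}$. This again contradicts (II).
\end{proof}

Condition (G1) implies $A\in\bD(N)$. Let $\bP$ be the set of vertices other than $N$ on directed paths from $N$ to $A$.

\begin{lemma}\label{lem:key}
Assume (G1) and (G2). Let $\cA$ be an ancestral set that meets $\bD(N)$, and let $\cA^+=\cA\cup An(A)$. Then
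\[\text{(i) }\ \bP\cup(\cA^+\setminus\cA)\subseteq\Delta(\cA^+),\qquad\text{(ii) }\ \partial(\cA^+)\cap\cA=\partial(\cA).\]
\end{lemma}
\begin{proof}
Let $B$ be any first descendant. A visible $Y\notin An(B)$ has no child in $An(Y,B)$. For such $Y$, (G2) and (F2) give
\begin{equation}\label{eq:sink}
Y\in\partial(Y,B,A)\quad\Longrightarrow\quad Y\in\Delta(Y,B).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
An(A)\setminus An(B)\subseteq\Delta(A,B).
\end{equation}
Take $v$ in the left side and argue by induction in reverse topological order. For $v=A$, use (G1). Otherwise $v$ has a child $u\in An(A)$. Since $u\notin An(B)$, induction gives $u\in\Delta(A,B)$. If $v$ is latent, it is in the block of $u$. If $v$ is visible, then $v\in\partial(A,B)=\partial(v,B,A)$, and \eqref{eq:sink} gives $v\in\Delta(v,B)\subseteq\Delta(A,B)$.

(i) From now on choose $B$ in $\cA$. Then \eqref{eq:claim} covers $\cA^+\setminus\cA$. Choose also a first descendant $B'\in An(A)$. A vertex of $\bP$ outside $An(B')$ is in $\Delta(A)$ by \eqref{eq:claim} for $B'$. A vertex of $\bP$ inside $An(B')$ lies on a directed path from $N$ to $B'$, so it is in $\Delta(B')$. Both sets lie in $\Delta(\cA^+)$.

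(ii) Put $\Sigma=\Delta(\cA)\cup\Delta(A,B)$. We show that $\Sigma=\Delta(\cA^+)$. The set $\Sigma$ lies in $\Delta(\cA^+)$. It contains all children of $N$ in $\cA^+$ and all latent parents of its members. It remains to show that $u\in\Sigma$ whenever $u\in\cA^+$ has a latent parent $h\in\Sigma$.

If $u\notin\cA$, this follows from \eqref{eq:claim}. So let $u\in\cA$. If $h\in\Delta(\cA)$, then $u\in\Delta(\cA)$. Otherwise $h\in\Delta(A,B)$, and if $u\in An(B)$ then $u\in\Delta(A,B)$. In the remaining case, let $Y=u$ if $u$ is observed, and otherwise let $Y$ be the end of a path from $u$ given by (F3). Then $Y\in\cA\setminus An(B)$, and $h,u,Y$ lie in one block of $An(Y)$. Hence $Y\in\Delta(Y,B,A)$. By \eqref{eq:sink}, $Y\in\Delta(Y,B)$, and so $u\in\Delta(Y,B)\subseteq\Delta(\cA)$.

It follows that $\partial(\cA^+)=\partial(\cA)\cup\partial(A,B)$. If $Y\in\cA\cap\partial(A,B)$, then (F1) and (G2) give $Y\in\partial(Y,B)\subseteq\partial(\cA)$. This proves (ii).
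\end{proof}

\subsubsection{Rerouting the noise}
Let $\bZ=Pa(\bP)\setminus(\bP\cup\{N\})$ and $\bQ=\bP\cup Ch(N)$. No member of $\bZ$ is a descendant of $N$, since it would then be in $\bP$. Let $\bH$ be a finite set of new latent vertices without parents. Define $G'$ by
\begin{align*}
Pa_{G'}(A)&=\{N\}\cup\bZ\cup\bH,\\
Pa_{G'}(v)&=(Pa_G(v)\setminus\{N\})\cup\{A\}\cup\bZ\cup\bH\qquad(v\in\bQ\setminus\{A\}),
\end{align*}
with all other parent sets unchanged. In $G'$, the noise $N$ is private to $A$. The graph is acyclic: list $\bH$, $N$ and the non-descendants of $N$ first, then $A$, and then the remaining vertices, keeping a topological order of $G$ within each part. Graphical notation without a subscript refers to $G$.

\begin{lemma}\label{lem:sep}
Under (G1)--(G3), every T-test that is d-connected in $G'$ is d-connected in $G$.
\end{lemma}
\begin{proof}
Let the test be $(N',Y\mid\bW)$, and put $\bS=\{N',Y\}\cup\bW$ and $\cA=An(\bS)$. If $\bS$ misses $\bD(N)$, then $\cA$ misses $\bQ$. In that case $\bS$ has the same ancestors in both graphs, with the same edges among them, and we are done.

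Otherwise Lemma \ref{lem:key} applies. Write $\Delta^+=\Delta(\cA^+)$ and $\partial^+=\partial(\cA^+)$. The set $\cA^+\cup\bH$ is closed under taking parents in $G'$, so it contains $An_{G'}(\bS)$. Consider a new edge within this set. By Lemma \ref{lem:key}(i), its head is in $\bQ\cap\cA^+\subseteq\Delta^+$. Its tail is $A$, a parent of $\bP$, or a member of $\bH$. So the tail is in $\Delta^+\cup\bH$ if it is latent, and in $\partial^+$ if it is visible. Every block of $An_{G'}(\bS)$ in $G'$ is therefore of one of two kinds.
\begin{itemize}
\item It lies in $\Delta^+\cup\bH$, and its scope lies in $\partial^+$.
\item It lies in a block of $\cA^+$ disjoint from $\Delta^+$. By Lemma \ref{lem:key}(i), that block lies in $\cA$, and its members keep their parents. So the scope lies in a scope of $\cA$ in $G$.
\end{itemize}

Take a chain $Y_0,\dots,Y_r$ from $N'$ to $Y$ in $An_{G'}(\bS)$ that avoids $\bW$. If it misses $\partial^+$, it is also a chain of $\cA$ in $G$, and we are done. Otherwise let $Y_i$ and $Y_j$ be its first and last vertices in $\partial^+$. The steps before $Y_i$ and after $Y_j$ use blocks of the second kind. Each of $Y_i,Y_j$ is an endpoint or belongs to such a step, so both lie in $\cA$. By Lemma \ref{lem:key}(ii), both lie in $\partial(\cA)$. Hence
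\[Y_0,\dots,Y_i,\,N,\,Y_j,\dots,Y_r\]
is a chain of $\cA$ in $G$ that avoids $\bW\setminus\{N\}$. Since $\bS$ meets $\bD(N)$, we have $\cA=An(N',Y,\bW\setminus\{N\})$. So $N'$ and $Y$ are d-connected given $\bW\setminus\{N\}$ in $G$. By (G3), they are d-connected given $\bW$.
\end{proof}

\begin{lemma}\label{lem:law}
Assume (G1)--(G3), and that $\cM$ is linear or $A$ has densities. Then some T-faithful model $\cM'$ with graph $G'$ is indistinguishable from $\cM$. It is linear if $\cM$ is, and variables outside $\bP$ that have densities in $\cM$ have densities in $\cM'$. All observed members of $\bP$ have the same indicator set as $A$.
\end{lemma}
\begin{proof}
We construct a mechanism for $A$ with arguments $(N,\bZ,\bH)$, and a decoder $\hat N(A,\bZ,\bH)$ that equals $N$ almost surely. The disturbances $E_v$, $v\in\bP\setminus\{A\}$, become members of $\bH$. Every variable other than $A$ keeps its equation, with $\hat N$ substituted for $N$. This respects $G'$ and preserves densities outside $\bP$.

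\emph{Linear case.} Put $E_A$ in $\bH$ as well. Substituting the equations of $\bP$ into one another gives $A=aN+\ell(\bZ,\bH)$ with $\ell$ linear. Since $(\bZ,\bH)$ is independent of $N$ and $A\in\bD(N)$, we have $a\ne0$. Use this equation for $A$, and set $\hat N=(A-\ell(\bZ,\bH))/a$. All variables take the same values as in $\cM$.

\emph{Density case.} In $\cM$, the parents of $A$ are a function of $w=(N,\bZ,(E_v)_{v\in\bP\setminus\{A\}})$. Let $\mathbf U$ collect all noises and all disturbances except $E_A$. Given $\mathbf U$, the variable $A$ has a density $p(\cdot\mid w)$. It is the same in all environments, and we take a jointly Borel version.

Let $\Gamma=\{\sum_{k\ge1}b_k4^{-k}:b_k\in\{0,1\}\}$, and fix a Borel bijection $\kappa:\mathbb R\to\Gamma$. For each $k$, the difference set $\Gamma-\Gamma$ is covered by $3^k$ intervals of length $4^{-k}$. It therefore has Lebesgue measure zero. Let $\Pi=\{(y_j,s_j)\}_j$ be a Poisson process on $\mathbb R\times(0,\infty)$ with Lebesgue intensity, independent of $\mathbf U$. It takes values in a standard Borel space, so we can code it as one real variable and add it to $\bH$. Define
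\[a_j=y_j+\kappa(N),\qquad J=\operatorname*{arg\,min}_{j:\,p(a_j\mid w)>0}\ \frac{s_j}{p(a_j\mid w)},\qquad A=a_J.\]
Condition on $\mathbf U$. The mapping theorem for Poisson processes \citep{last} shows that the points $(a_j,s_j/p(a_j\mid w))$ with $p(a_j\mid w)>0$ form a Poisson process of intensity $p(a\mid w)\,da\,ds$. This is a unit-rate process in $s$ with independent marks of density $p(\cdot\mid w)$. So $J$ exists and is unique almost surely, and $A$ has the required conditional density.

The second factorial moment measure of $\Pi$ is the square of its intensity. Hence the expected number of pairs $i\ne j$ with $y_i-y_j\in\Gamma-\Gamma$ is zero, and the sets $y_j+\Gamma$ are almost surely disjoint. The decoder finds the unique $j$ with $A-y_j\in\Gamma$ and returns $\hat N=\kappa^{-1}(A-y_j)=N$. Both maps are set to zero where they are undefined. The pair $(\mathbf U,A)$ has the same distribution as in $\cM$, and almost surely every other original variable is the same function of this pair.

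\emph{Faithfulness.} In both cases $\bV$ has the same distribution in $\cM'$ and $\cM$, in every environment. A T-test that reports independence is d-separated in $G$, and hence in $G'$ by Lemma \ref{lem:sep}. The converse is the Markov property of $\cM'$. So $\cM'$ is T-faithful.

Finally, an observed $v\in\bP$ is an ancestor of $A$ in $G$ and a descendant of $A$ in $G'$. The two models have the same indicator sets, so those of $v$ and $A$ contain each other.
\end{proof}

\subsubsection{Completing the proof}
(a) Proposition \ref{prop:sound} gives $\TO\subseteq\bK^*$. If two targets have the same indicator set, each is a descendant of the private noise of the other. They are then descendants of each other, and so they are equal.

(b) Fix a transversal, and suppose that one of its members $A$ is not a target. Choose $N$ with $A\in\bK(N)$. Lemmas \ref{lem:rules} and \ref{lem:law} give an indistinguishable model in which $A$ is a target. By the last claim of Lemma \ref{lem:law}, no other member of the transversal is in $\bP$.

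The only noises whose children change are $N$ and those in $\bZ$. Each of these has a child in $\bP$, so every target outside $\bP$ remains a target. In case (b) of Assumption \ref{as:reg}, the members of the transversal that are not yet targets keep their densities. The sets $\bK(\cdot)$ do not change. We can therefore repeat the step until the whole transversal consists of targets. By (a), there is then no other observed target.

Suppose $\cM$ has no latent targets. At each step, $\bP$ contains the old target of $N$, and by (a) it contains no other target. So $\bZ$ contains no noise, and the noises remain private to distinct variables.

(c) Apply (b) to a T-faithful linear model with graph $G$. Such a model is test-equivalent to $\cM$. \qed

\subsection{Proof of Theorem \ref{thm:graph}}
The statements depend only on $G$, so we may assume that $\cM$ is linear.

(a) Necessity is Lemma \ref{lem:rules}. Conversely, under (G1)--(G3), Lemma \ref{lem:law} gives an indistinguishable model in which $N$ is private to $A$. Proposition \ref{prop:sound} then gives $A\in\bK(N)$.

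(b) Condition (G3) holds by Lemma \ref{lem:chain}, and $X$ is the only first descendant. By definition, $Y\in In(X)$ if and only if $Y\in\partial(Y,X)$. Suppose (G1) holds. Then $X\in An(A)$, and $A$ and $X$ share a block in every ancestral set containing $A$. So $Y\in In(A)$ if and only if $Y\in\partial(Y,X,A)$. By (F1), $In(X)\subseteq In(A)$, and (G2) is the reverse inclusion. Thus, given (G1), condition (G2) says that $A$ and $X$ are twins.

It remains to see that a twin $A$ satisfies (G1). We have $N\in In(X)=In(A)$, so the block of $A$ in $An(A)$ contains a child of $N$.

(c) If $N$ is private to $X$ and $A\in\bK(N)$, then $X\in\bP$. By Lemma \ref{lem:law}, $A$ and $X$ have the same indicator set. Distinct targets have distinct indicator sets, so the $t$ sets $\bK(N)$ are the groups. A test-equivalent model with no latent targets has $t$ targets, which form a transversal by Theorem \ref{thm:main}(a). Every transversal occurs by Theorem \ref{thm:main}(c). \qed

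\subsection{Proof of Theorem \ref{thm:upper}}
Let $N$ be private to $X$. Put $\bC=\Delta(\bO)\cap\bO$, so that $X\in\bC$ and $|\bC|\le c$. Write $\partial_O(\cA)=\partial(\cA)\cap\bO$.

\begin{lemma}\label{lem:mb}
Let $\cA$ be an ancestral set containing $X$.
\begin{enumerate}[(i)]
\item If $\partial_O(\cA)\subseteq\bR\subseteq\cA\cap\bO$, then $Mb(\bR)=\partial_O(\cA)$. In particular, $N\indep Y\mid\partial_O(\cA)$ for every observed $Y\in\cA\setminus\partial(\cA)$.
\item The set $\partial_O(\cA)$ is reached by deleting distinct members of $\bC\setminus\cA$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (F3), $\Delta(\cA)\subseteq An(\bR)\subseteq\cA$, so $\partial(\bR)=\partial(\cA)$. Members of $\partial_O(\cA)$ thus share a scope of $An(\bR)$ with $N$ and belong to $Mb(\bR)$. Conversely, let $Y\in Mb(\bR)$, and take a shortest chain from $N$ to $Y$ that avoids $\bR\setminus\{Y\}$. All noises are private, so its second vertex is observed. That vertex lies in $\partial_O(\cA)\subseteq\bR$, and so it is $Y$. For the last claim, take $\bR=\partial_O(\cA)\cup\{Y\}$.

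(ii) Start with $\cA_0=An(\bO)\supseteq\cA$. By (i), $Mb(\bO)=\partial_O(\cA_0)$. Suppose we have reached $\partial_O(\cA_i)$ with $\cA_i\supseteq\cA$. If all observed members of $\Delta(\cA_i)$ lie in $\cA$, then $\Delta(\cA_i)=\Delta(\cA)$ by (F3), and we stop. Otherwise let $Z$ be the last observed member of $\Delta(\cA_i)\setminus\cA$ in a topological order, and put
\[\cA_{i+1}=\cA\cup An(\partial_O(\cA_i)\setminus\{Z\})\subseteq\cA_i.\]
By (F3), every member of $\partial_O(\cA_i)$ is an ancestor of an observed member of $\Delta(\cA_i)$. No descendant of $Z$ lies in $\cA$. The choice of $Z$ therefore gives $Z\notin\cA_{i+1}$. Hence
\[\partial_O(\cA_{i+1})\subseteq\partial_O(\cA_i)\setminus\{Z\}\subseteq\cA_{i+1},\]
and by (i) the deletion of $Z$ yields $\partial_O(\cA_{i+1})$. The deleted vertices are distinct members of $\bC\setminus\cA$, so the process stops.
\end{proof}

\textbf{The case $c=1$.} The set $Mb(\bO)=\partial_O(\bO)$ contains $X$ and consists of ancestors of $X$. So Step 1 returns $\{X\}$ after $2n$ tests. This is $\bK(N)$, because (G1) gives $\bK(N)\subseteq\bC$.

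From now on $c\ge2$. A variable is discarded or marked only when (I) or (II) fails, so no member of $\bK(N)$ is lost.

\textbf{Step 3 gives $\bK\subseteq\bC$.} Let $A\in\bD\setminus\bC$. Let $\cA$ be the set of ancestors of those observed variables that are not proper descendants of $A$. It contains $A$, $X$ and $\bO\setminus\bD$, and no child of $A$. By (F2), $A\notin\partial(\cA)$.

If $|\bC\setminus\cA|\le c-2$, then Lemma \ref{lem:mb} shows that $\partial_O(\cA)$ belongs to $\mathcal W_1$ and separates $N$ from $A$. Otherwise $\bC\cap\cA=\{X\}$. Then $\partial_O(\cA)$ consists of ancestors of $X$, so it lies in $\bW=(\bO\setminus\bD)\cup\{X\}\in\mathcal W_1$. Lemma \ref{lem:mb}(i) with $\bR=\bW\cup\{A\}$ gives $N\indep A\mid\bW$. In both cases $A$ is discarded.

\textbf{Step 5 marks every $A\in\bK\setminus\bK(N)$.} If $|\bK|=1$, then $\bK=\bK(N)=\{X\}$. Otherwise $|\bC\setminus\bK|\le c-2$. By Lemma \ref{lem:mb}(ii), $\mathcal W_2$ then contains $\partial_O(\cA)$ for every ancestral set $\cA$ containing $X$. By Theorem \ref{thm:graph}(a), $A$ violates (G1) or (G2).

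If (G1) fails, then $A\notin\partial(A)$ by (F2), and $\bW=\partial_O(A)$ satisfies 5(a).

If (G2) fails, there is a visible $Y\in\partial(Y,X,A)\setminus\partial(Y,X)$. Put $\cA=An(Y,X)$ and $\bW=\partial_O(\cA)$. Then $A\notin\cA$, $X\in\bW$ and $An(Y,\bW)=\cA$.
\begin{itemize}
\item Suppose $Y$ is observed. Then $N\indep Y\mid\bW$ by Lemma \ref{lem:mb}(i), while $N$ and $Y$ share a scope of $An(Y,X,A)$. So 5(b) holds.
\item Suppose $Y$ is a noise. By (F2), the only scope of $\cA$ containing $X$ is $\partial(\cA)$. It does not contain $Y$, and its observed members lie in $\bW$. Shortest chains have no interior noises, so $Y\indep X\mid\bW\setminus\{X\}$. But $Y$ and $X$ share a scope of $An(Y,X,A)$. So 5(c) holds with $N'=Y$ and $B=X$.
\end{itemize}

\textbf{Number of tests.} There are $O(n^{c-2})$ sequences of at most $c-2$ deletions, so Steps 1--3 use $O(n^{c-1}+n^2)$ tests. A sequence of length $c-1$ in Step 4 deletes a member of $\bK$ at some position, and $|\bK|\le c$. Step 4 therefore considers $O(c^2n^{c-2})$ sequences. Each costs at most $n+c(1+2n+2ct)=O(c^2n)$ tests in Steps 4 and 5, since $t\le n$. The total for each noise is $O(c^4n^{c-1}+n^2)$. \qed

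\subsection{Proof of Theorem \ref{thm:lower}}
\textbf{The graphs.} Let $G_0$ have a set $\bR$ of $m$ observed vertices that form a complete DAG. For $i=1,\dots,t$, add a noise $N_i$, observed vertices $X_i,A_i$, a latent vertex $H_i$, and the edges
\[N_i\to X_i\to A_i,\qquad X_i\leftarrow H_i\to A_i,\qquad Z\to X_i\quad(Z\in\bR).\]
Here $In(X_i)=In(A_i)=\{N_i,X_i,A_i\}\cup\bR$, so every $A_i$ is in $\bK^*$.

Choose an index $i$, a vertex $Y\in\bR$, and $\bF\subseteq\bR\setminus\{Y\}$ with $1\le|\bF|\le c-2$. Put $\bR'=\bR\setminus(\bF\cup\{Y\})$. Obtain the \emph{variant} $G_{i,Y,\bF}$ from $G_0$ by three changes:
\begin{itemize}
\item reorient the complete DAG on $\bR$ so that $Y$ comes first and $\bF$ comes last;
\item delete the edges from $\bF\cup\{Y\}$ to $X_i$;
\item add $Y\to A_i$, and $H_i\to Z$ for all $Z\in\bF$.
\end{itemize}
All these graphs respect the bound $c$. In the variant, $Y\in In(A_i)\setminus In(X_i)$, and $N_i$ is the only noise with $A_i$ as a descendant. So $A_i\notin\bK^*$. Give each graph a faithful linear Gaussian model.

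\textbf{Each test distinguishes at most one variant from $G_0$.} First consider a test between two single vertices given $\bW$. Let $\bS$ consist of these endpoints and $\bW$. Call an index $k$ \emph{active} if $\bS$ meets $\{X_k,A_k\}$. If an endpoint is $N_k$ with $k$ inactive, the test reports independence in all the graphs. Assume this is not so, and compare $G_0$ with $G_{i,Y,\bF}$.

Suppose some $k\ne i$ is active. Then $\bR\subseteq An(\bS)$ in both graphs. In both, the block of $X_j$ for an active $j$ has scope $\{N_j,X_j\}\cup\bR\cup(\bS\cap\{A_j\})$. For $j=i$ in the variant, this uses that $\bF$ is nonempty and has $Y$ as a parent. Every other scope is a single noise or a subset of $\bR$. So the chains are the same, and the answers agree.

Suppose no $k\ne i$ is active. If both endpoints lie in $\bR$, they are adjacent in both graphs. Otherwise $i$ is active, and in $G_0$ both endpoints lie in the scope of the block of $X_i$. So $G_0$ reports dependence. In the variant, this scope contains $N_i$, $X_i$, $\bR'$ and $\bS\cap(\bF\cup\{A_i\})$. It also contains $Y$ if $\bS$ meets $\bF\cup\{A_i\}$. Independence therefore requires that $\bS$ miss $\bF\cup\{A_i\}$, that one endpoint be $Y$, and that the other be $N_i$ or $X_i$. It also requires $\bR'\subseteq\bW$, since a vertex of $\bR'\setminus\bW$ would give a chain of length two. Thus $\bW\cap\bR=\bR'$, and the test determines $i$, $Y$ and $\bF$.

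A test between two sets reports independence exactly when all its pairs do. If it distinguishes a variant from $G_0$, so does one of its pairs. That pair is dependent in $G_0$ and in every other variant, and hence so are the two sets. This proves the claim.

\textbf{Counting.} Run the algorithm on $G_0$ and on a fixed variant with the same random choices. The two runs agree until a distinguishing test is made. The correct outputs differ, so the run on $G_0$ makes such a test with probability at least $1/3$. Different variants need different tests, and there are $tm\sum_{f=1}^{c-2}\binom{m-1}{f}$ variants. Summing over them gives the bound. \qed

\subsection{Proof of Remark \ref{rem:cost}}\label{app:cost}
Let $\bR$ be a set of $n-2$ pairwise nonadjacent observed vertices. Let $G_0$ have the edges $N\to X\to A$, $X\leftarrow H\to A$, and $Z\to X$ for $Z\in\bR$. For $\bF\subseteq\bR$, let $G_{\bF}$ have $N\to X\to A$, edges from $\bR\setminus\bF$ to both $X$ and $A$, and two latent vertices whose sets of children are $\{X\}\cup\bF$ and $\{A\}\cup\bF$.

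In all these graphs $X$ and $A$ have the same indicator set, and LIT keeps $A$ exactly when it cannot be separated from $N$. A T-test involving neither $X$ nor $A$ reports independence in all the graphs. Every other T-test reports dependence in $G_0$. By Lemma \ref{lem:chain}, exactly one of these reports independence in $G_{\bF}$, namely $(N,A\mid\{X\}\cup(\bR\setminus\bF))$. So LIT returns $\{X,A\}$ on $G_0$ and $\{X\}$ on each $G_{\bF}$. An algorithm that reproduces its output must make all $2^{n-2}$ of these tests on $G_0$. \qed

\end{document}
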